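\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\cC}{{\mathcal C}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\bfc}{{\boldsymbol c}}
\newcommand{\bfe}{{\boldsymbol e}}
\newcommand{\bfm}{{\boldsymbol m}}
\newcommand{\bfu}{{\boldsymbol u}}
\newcommand{\bfv}{{\boldsymbol v}}
\newcommand{\bfx}{{\boldsymbol x}}
\newcommand{\bfz}{{\boldsymbol z}}
\newcommand{\h}{h_\mathrm{B}}
\newcommand{\avg}{{\mathbb E}}
\newcommand{\dist}{d_\mathrm{H}}
\newcommand{\ff}{{\mathbb F}}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\maj}{maj}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{A Short Proof of the Capacity Upper Bound\\ for the Memoryless Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider deterministic binary codes, under average probability of error, against an adversary that acts on each bit without seeing the others and that, with high probability, flips at most a fraction $p+o(1)$ of them. Mazumdar gave an upper bound on the capacity of this channel for $p\le\frac12$. We give a short proof of the bound that needs no case analysis and no distance distributions. The adversary confuses the receiver with a decoy taken from the better half of the code, and one use of Fano's inequality shows that it can afford to do so.

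The proof applies to codes with a small fixed probability of error. If instead a single code family must have error tending to zero, an equally short geometric argument shows that no positive rate is possible for $\frac14<p\le\frac12$.
\end{abstract}

\section{Introduction}
How much information a noisy channel can carry depends on what the source of the noise knows. The binary symmetric channel, BSC($p$), knows nothing, and its capacity is positive for every $p<\frac12$. An adversary that reads the whole codeword before flipping $pn$ of its $n$ bits allows no positive rate once $p>\frac14$. The same threshold holds for a causal adversary, which reads the codeword from left to right \cite{langberg2009,dey2013}.

A memoryless adversary is weaker still, since it sees only the bit it is acting on. Guruswami and Smith \cite{guruswami} showed that it also stops communication above $\frac14$, if only its expected number of errors is limited, or if it may keep a count of its errors. Mazumdar \cite{mazumdar} studied the remaining case, where the adversary has no counter but must respect the limit with high probability. He showed that for $\frac14<p<\frac12$ the capacity is strictly smaller than that of BSC($p$). Our purpose is to simplify the proof of his bound.

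\subsection{The memoryless adversary}
A {\em code family} consists of a code $\cC\subseteq\ff_2^n$ and a possibly randomized decoder for each $n$ in an infinite set of lengths. We suppress the index $n$. The {\em rate} of the family is $\limsup\frac1n\log|\cC|$. Logarithms are binary, and $\h$ is the binary entropy function. The transmitted codeword $\bfc$ is uniform on $\cC$, and the probability of error is averaged over it.

The adversary knows the family. Before transmission, and independently of $\bfc$, it draws functions $f^1,\dots,f^n:\ff_2\to\ff_2$ from a joint distribution of its choice. The receiver gets $\bfc+\bfe$, where $e_i=f^i(c_i)$.

\begin{definition}
An adversary is {\em strongly-$p$-limited} if
$$
\Pr\big(\wt(\bfe)<(p+\delta)n\big)\to1\quad\text{for every }\delta>0.
$$
A family is {\em $\epsilon$-reliable} if, against each such adversary, its probability of error is at most $\epsilon$ for all large $n$. The {\em capacity} is
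\begin{equation}\label{eq:cap}
C_s(p)=\inf_{\epsilon>0}\ \sup\{\text{rates of $\epsilon$-reliable families}\}.
\end{equation}
\end{definition}

This is the capacity of \cite{mazumdar}, with that paper's convention on code families written out. By the law of large numbers, BSC($p$) is a strongly-$p$-limited adversary. To defeat a family it is enough to defeat it on an infinite subset of its lengths, because the adversary can stay idle on the others.

\subsection{Earlier work and contributions}
Two attacks appear in \cite{mazumdar}, and we use both. One is BSC($p$). The other pushes the transmitted word halfway toward a random codeword, which we call the {\em decoy}. This is the symmetrization method for arbitrarily varying channels \cite{blackwell,ericson,csiszar}, in the form used in \cite{guruswami,dey2013}.

The proof in \cite{mazumdar} divides code families into two classes according to the tail of their distance distribution. If the tail is light, the decoy attack is affordable. If it is heavy, an average over local weight distributions locates a constant fraction of the code in a ball of radius $(1-2p)n$. The capacity of the weight-constrained BSC, whose converse comes from Fano's inequality, is then applied to that subcode. The fraction depends on the family and may be smaller than $\epsilon$. So the argument, as written, treats families whose error tends to zero, rather than the fixed $\epsilon$ in \eqref{eq:cap}.

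Our change is to draw the decoy only from codewords that are decoded well over BSC($p$). Above the claimed rate, these are too spread out for more than an exponentially small fraction of them to be far from {\em any} given word. The decoy attack is therefore always affordable, and the second class of codes never arises. We need no distance distribution, no search for a dense ball and no coding theorem. The same lines cover $p\le\frac14$ and $p>\frac14$, and they work at fixed $\epsilon$.

Sec.~\ref{sec:decoy} describes the decoy attack, and Sec.~\ref{sec:strong} proves the bound. Beyond the inequalities of Markov and Chebyshev and basic properties of entropy, they use only Fano's inequality. Sec.~\ref{sec:vanish} is not needed for the bound. It shows that for $\frac14<p\le\frac12$, families whose error tends to zero cannot have positive rate at all.

\section{Decoy strategies}\label{sec:decoy}
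Let $\cG\subseteq\cC$ be nonempty. In a {\em decoy strategy}, the adversary draws $\bfx$ uniformly from $\cG$ and, independently, a word $\bfz$ with independent bits. It then delivers the majority
$$
y_i=\maj(c_i,x_i,z_i),\qquad i=1,\dots,n.
$$
Once $\bfx$ and $\bfz$ are drawn, $y_i$ is a function of $c_i$ alone, so the strategy is memoryless. Call $\bfx$ {\em costly for} $\bfc$ if $\avg[\wt(\bfe)\mid\bfc,\bfx]>pn$.

\begin{lemma}\label{lem:decoy}
A decoy strategy forces a probability of error of at least $\frac{|\cG|-1}{2|\cC|}$. It is strongly-$p$-limited if the fraction of $\cG$ that is costly for $\bfc$ tends to $0$ uniformly in $\bfc$.
\end{lemma}
\begin{IEEEproof}
Fix $\bfz$ and the coins of the decoder. For distinct $\bfc,\bfx\in\cG$, exchanging the transmitted word and the decoy leaves the received word unchanged, so the decoder fails in at least one of the two cases. There are $\binom{|\cG|}{2}$ such pairs, and each case has probability $1/(|\cC||\cG|)$. This gives the first claim.

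Given $\bfc$ and $\bfx$, the bits of $\bfe$ are independent. If $\bfx$ is not costly, Chebyshev's inequality shows that $\wt(\bfe)\ge(p+\delta)n$ has probability at most $1/(4\delta^2n)$. This gives the second claim.
\end{IEEEproof}

\section{Strongly-limited adversary}\label{sec:strong}
We now prove the main theorem of \cite{mazumdar}.

\begin{theorem}\label{thm:strong}
$C_s(p)\le R$, where
$$
R=\begin{cases}
1-\h(p), & 0\le p\le\frac14,\\
\h(1-3p+4p^2)-\h(p), & \frac14<p\le\frac12.
\end{cases}
$$
More precisely, for $0<\epsilon<\frac14$, every $\epsilon$-reliable family has rate at most $R/(1-2\epsilon)$.
\end{theorem}

Since $1-3p+4p^2=\frac12+\frac12(1-2p)(1-4p)$, both lines read
$$
R=\h(q)-\h(p),\qquad q=\min\{\tfrac12,\,1-3p+4p^2\}.
$$

\subsection{The adversary strategy}
Take an $\epsilon$-reliable family. Let $\cG$ be the set of codewords that, when sent over BSC($p$), are decoded wrongly with probability at most $2\epsilon$. For large $n$ the average of these probabilities over $\cC$ is at most $\epsilon$, so $|\cG|\ge|\cC|/2$ by Markov's inequality.

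The adversary plays the decoy strategy with this $\cG$ and a uniform $\bfz$. Each bit where $\bfc$ and $\bfx$ differ is flipped with probability $\frac12$, and no other bit is flipped. Thus $\bfx$ is costly for $\bfc$ exactly when $\dist(\bfc,\bfx)>2pn$.

\subsection{Proof of Thm.~\ref{thm:strong}}
We use Fano's inequality in the following form \cite[Thm.~2.10.1]{cover}. If $X$ takes values in a finite set $\cB$, and some estimate of $X$ from $Y$ is wrong with probability at most $\eta$, then $H(X\mid Y)\le1+\eta\log|\cB|$.

\begin{IEEEproof}[Proof of Thm.~\ref{thm:strong}]
Fix any word $\bfc$, and let $\cB\subseteq\cG$ be the set of decoys that are costly for it. If $\cB$ is nonempty, send a uniform $X\in\cB$ over BSC($p$) and call the output $Y$.

The word $X$ agrees with $\bfc$ in at most a fraction $1-2p$ of the positions. Hence
$$
\frac1n\sum_{i}\Pr(Y_i=c_i)\le p+(1-2p)^2=1-3p+4p^2,
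$$
and subadditivity and concavity of entropy give $H(Y)\le n\h(q)$. Also $H(Y\mid X)=n\h(p)$. Since $\cB\subseteq\cG$, the decoder recovers $X$ except with probability at most $2\epsilon$. By Fano's inequality,
\begin{equation}\label{eq:fano}
(1-2\epsilon)\log|\cB|-1\le I(X;Y)\le nR.
\end{equation}

Suppose now that the rate exceeds $R/(1-2\epsilon)$. Then, along an infinite set of lengths, \eqref{eq:fano} and $|\cG|\ge|\cC|/2$ make $|\cB|/|\cG|$ exponentially small, uniformly in $\bfc$. By Lemma~\ref{lem:decoy}, the adversary is strongly-$p$-limited and forces a probability of error of at least $\frac14-\frac1{2|\cC|}$. This exceeds $\epsilon$ for large $n$, a contradiction. Letting $\epsilon\to0$ gives $C_s(p)\le R$.
\end{IEEEproof}

\subsection{Erasure channel}
For an adversary that erases bits instead of flipping them, the upper bound $(1-p)\h(p)$ is stated in \cite{mazumdar} for $p\ge\frac12$. Our proof gives this too. Define $\cG$ with the memoryless erasure channel of parameter $p$ in place of BSC($p$), and let the adversary erase exactly the positions where $c_i\ne x_i$. The received word is again symmetric in $\bfc$ and $\bfx$, so the error bound of Lemma~\ref{lem:decoy} holds. A decoy causing more than $pn$ erasures agrees with $\bfc$ in at most a fraction $1-p\le\frac12$ of the positions. The upper bound in \eqref{eq:fano} therefore becomes
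$$
I(X;Y)\le(1-p)\sum_iH(X_i)\le n(1-p)\h(p),
$$
and the rest is unchanged.

\section{Codes with vanishing error}\label{sec:vanish}
We close with the setting in which one family must have error tending to zero against every strongly-$p$-limited adversary. Here the question raised in \cite{mazumdar}, whether the threshold $\frac14$ survives the high-probability constraint, has a positive answer, and the proof uses no entropy.

\begin{theorem}\label{thm:vanish}
Let $\frac14<p\le\frac12$. For every code family with $|\cC|\to\infty$, there is a strongly-$p$-limited adversary against which the probability of error does not tend to $0$.
\end{theorem}

We take the decoys from a nearly smallest ball that holds a constant fraction of the code, and we bias $\bfz$ away from its center. Adapting the symmetrizing noise to the input distribution is an idea of \cite{csiszar}, and structured subcodes are used for symmetrization in \cite{zhang}. The step that moves the center is the familiar perceptron update \cite{novikoff}.

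\begin{IEEEproof}
Write bits as $\pm1$, and put $\langle\bfu,\bfv\rangle=\frac1n\sum_iu_iv_i$, $\|\bfu\|^2=\langle\bfu,\bfu\rangle$ and $\beta=4p-1\in(0,1]$. Let $\mu(r)$ be the largest fraction of $\cC$ in a ball $\{\bfx:\|\bfx-\bfm\|^2\le r\}$ with $\bfm\in[-1,1]^n$.

Taking $\bfm=0$ shows $\mu(1)=1$, while $\mu(r)=0$ for $r<0$. Stepping down from $1$ in steps of $\beta^2/4$, we find an $r$, independent of $n$, such that
$$
\mu(r)\not\to0\qquad\text{and}\qquad\mu(r-\beta^2/4)\to0.
$$
Keep an infinite set of lengths on which $\mu(r)\ge\gamma$ for a constant $\gamma>0$. Let $\bfm$ be the center of a ball attaining $\mu(r)$, and let $\cG$ be the set of codewords in that ball. Play the decoy strategy with $\avg z_i=-m_i$.

Bit $i$ is flipped when $x_i=z_i=-c_i$. Given $\bfc$ and $\bfx$, this has probability
$$
\frac{1-c_ix_i}{2}\cdot\frac{1+c_im_i}{2}
=\frac{1-m_i^2-(x_i-m_i)(c_i+m_i)}{4}.
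$$
Averaging over $i$, a decoy that is costly for $\bfc$ must satisfy $\langle\bfx-\bfm,\bfc+\bfm\rangle<-\beta$. The point $\bfm'=\bfm-\frac\beta4(\bfc+\bfm)$ is a convex combination of $\bfm$ and $-\bfc$, so it lies in $[-1,1]^n$. Since $\|\bfc+\bfm\|^2\le4$, every costly decoy has
\begin{align*}
\|\bfx-\bfm'\|^2&\le\|\bfx-\bfm\|^2+\tfrac\beta2\langle\bfx-\bfm,\bfc+\bfm\rangle+\tfrac{\beta^2}4\\
&<r-\beta^2/4.
\end{align*}
Whatever $\bfc$ is, the costly decoys thus form at most a fraction $\mu(r-\beta^2/4)/\gamma\to0$ of $\cG$. By Lemma~\ref{lem:decoy}, the adversary is strongly-$p$-limited and forces a probability of error of at least $\frac\gamma2-\frac1{2|\cC|}$.
\end{IEEEproof}

The constant $\gamma$ depends on the family and may be far below a prescribed $\epsilon$. For this reason Thm.~\ref{thm:vanish} does not show that the capacity \eqref{eq:cap} is zero, and it does not replace Thm.~\ref{thm:strong}. We have not determined the exact value of \eqref{eq:cap} for $\frac14<p<\frac12$.

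\end{document}
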